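\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Proof for Making the Gradient Small\\ in Stochastic Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Luo proved that recursive anchoring finds an $\epsilon$-stationary point of a smooth convex-concave function with a near-optimal number of stochastic gradients. We give a short, self-contained proof of their complexity bounds. Each stage is one run of averaged stochastic extragradient. The classical inequality for that method makes a single potential telescope, and evaluating the potential at one explicit point bounds the gradient. The solutions of the regularized sub-problems never enter the argument. Under the original assumptions, the proof yields the sharper complexity $\fO(LD\epsilon^{-1}+\sigma^2\epsilon^{-2}\log^2(LD/\epsilon))$. The strongly-convex-strongly-concave case follows by restarting.
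\end{abstract}

\section{Introduction}

Consider the problem
\begin{align}\label{prob:main}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}} f(x,y),
\end{align}
in which $f$ is $L$-smooth and convex-concave (CC), and is accessible through a stochastic first-order oracle (SFO) of variance at most $\sigma^2$. We start within distance $D$ of a saddle point and look for an $\epsilon$-stationary point, meaning that $\|\nabla f(x,y)\|\le\epsilon$.

With exact gradients, $\Theta(LD/\epsilon)$ calls are necessary and sufficient \citep{yoon2021}. Noise forces $\Omega(\sigma^2\epsilon^{-2}\log(LD/\epsilon))$ calls even for convex minimization \citep{foster2019}. \citet[Theorems 4.1 and 4.2]{chen2024} came within logarithmic factors of these limits with the Recursive Anchored IteratioN (RAIN), which adapts the recursive regularization of \citet{allen2018}. Their result also covers strongly-convex-strongly-concave (SCSC) functions.

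Other proofs have since appeared. \citet{ji2026} treat variational inequalities by accumulative regularization (AR), and \citet{alacaoglu2026} bounds the gradient mapping of constrained problems. \citet{leekim2026} analyze a single-loop version of RAIN, called RRSEG. \citet{yoonloizou2026} lower the power of the logarithm from three to two by dual anchoring, provided that every sampled operator is monotone and Lipschitz and can be queried repeatedly. \citet{yang2026} give a near-optimal single-loop method for nonexpansive fixed-point problems. These correspond to cocoercive operators, a class that excludes bilinear games.

This paper reproves the upper bounds of Chen and Luo in two steps.
\begin{enumerate}
\item The averaged output of stochastic extragradient (SEG) satisfies an inequality at all test points $u$ simultaneously (Lemma~\ref{lem:SEG}).
\item That inequality shows that the potential $\frac12\mu_s^2\|z_s-u\|^2-\|F_s(u)\|^2$ increases from one stage to the next by at most a noise term (Lemma~\ref{lem:tel}). Here $F_s$ is the regularized gradient operator of stage $s$, $\mu_s$ is its regularization weight, and $z_s$ is the current point.
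\end{enumerate}
Both steps are proved in full, and the resulting bounds are smaller than the original ones in both cases (Table~\ref{tab:result}). The algorithm is simplified along with the proof. It keeps the outer loop of RAIN and replaces the two-phase, multi-epoch inner solver by one run of SEG with a constant stepsize. We do not revisit the lower bounds or the nonconvex-nonconcave extension of \citet{chen2024}.

\begin{table}[t]
\centering
\caption{SFO complexities up to constant factors, with $\ell=\log(LD/\epsilon)$ and $\kappa=L/\lambda$, where $\lambda$ is the SCSC modulus. The entry marked $^*$ needs samplewise monotonicity, samplewise Lipschitz continuity and repeated queries to one sample.}
\label{tab:result}
\medskip
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\toprule
Setting & Algorithm & Complexity & Reference\\
\midrule
SCSC & RAIN & $\kappa\log(\lambda D\epsilon^{-1}\log\kappa)+\sigma^2\epsilon^{-2}\log^3\kappa$ & \citet{chen2024}\\
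 & Avg-RAIN & $\kappa\log(\lambda D\epsilon^{-1})+\sigma^2\epsilon^{-2}\log^2\kappa$ & Theorem~\ref{thm:SCSC}\\
\midrule
CC & RAIN & $LD\epsilon^{-1}\log\ell+\sigma^2\epsilon^{-2}\ell^3$ & \citet{chen2024}\\
 & AR & $(LD\epsilon^{-1}+\sigma^2\epsilon^{-2}\ell^3)\,\mathrm{poly}(\log\ell)$ & \citet{ji2026}\\
 & RRSEG & $LD\epsilon^{-1}+\sigma^2\epsilon^{-2}\ell^3$ & \citet{leekim2026}\\
 & Dual anchoring & $(LD\epsilon^{-1}\ell+\sigma^2\epsilon^{-2}\ell^2)^*$ & \citet{yoonloizou2026}\\
 & Avg-RAIN & $LD\epsilon^{-1}+\sigma^2\epsilon^{-2}\ell^2$ & Theorem~\ref{thm:CC}\\
\bottomrule
\end{tabular}
\end{table}

\section{Notation and Preliminaries}

Norms are Euclidean, and logarithms in asymptotic bounds are understood to be at least one. Put $z=(x,y)\in\R^d$ and
\[
F(z)=\begin{bmatrix}\nabla_x f(x,y)\\ -\nabla_y f(x,y)\end{bmatrix},
\qquad\text{so that}\qquad \|F(z)\|=\|\nabla f(z)\|.
\]
An operator $G$ is \emph{$\mu$-strongly monotone} if $\ip{G(z)-G(z')}{z-z'}\ge\mu\|z-z'\|^2$ for all $z,z'$. It is \emph{monotone} if this holds with $\mu=0$. By the first-order inequalities for convexity and concavity, $F$ is monotone when $f$ is convex-concave, and $\lambda$-strongly monotone when $f$ is $\lambda$-strongly convex in $x$ and $\lambda$-strongly concave in $y$ \citep{rockafellar1970}. We therefore phrase the assumptions on problem~\eqref{prob:main} in terms of $F$.

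\begin{asm}[operator]\label{asm:op}
The operator $F:\R^d\to\R^d$ is monotone and $L$-Lipschitz, and $F(z^*)=0$ for some $z^*$.
\end{asm}

\begin{asm}[stochastic first-order oracle]\label{asm:sfo}
A call at $z$ draws a fresh independent sample $\xi$ and returns $F(z;\xi)$, where $\E F(z;\xi)=F(z)$ and $\E\|F(z;\xi)-F(z)\|^2\le\sigma^2$.
\end{asm}

\begin{asm}[initialization]\label{asm:init}
The initial point satisfies $\E\|z_0-z^*\|^2\le D^2$.
\end{asm}

We allow $z_0$ to depend on earlier samples so that the method can be restarted. Under these assumptions, all iterates below are square integrable, since each is obtained by finitely many Lipschitz updates with square-integrable noise.

\section{The Averaged Anchored Iteration}\label{sec:RAIN}

Fix $\mu_0>0$ and let $\mu_s=2^s\mu_0$. Points $z_0,z_1,\dots$, called anchors, define the operators
\begin{align}\label{eq:Fs}
F_0(z)=F(z)+\mu_0(z-z_0),\qquad F_{s+1}(z)=F_s(z)+\mu_s(z-z_{s+1}).
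\end{align}
By induction,
\begin{align}\label{eq:affine}
F_s(z)=F(z)+\mu_s z-c_s
\end{align}
for a vector $c_s$ computed from $z_0,\dots,z_s$. Thus $F_s$ is $\mu_s$-strongly monotone and $(L+\mu_s)$-Lipschitz, and one SFO call gives an unbiased estimate of it with variance at most $\sigma^2$. Algorithm~\ref{alg:RAIN} obtains each anchor from one call of SEG (Algorithm~\ref{alg:SEG}).

\begin{algorithm}[ht]
\caption{Avg-RAIN$(F,z_0,\mu_0,\{T_s\}_{s=0}^{S-1})$}\label{alg:RAIN}
\begin{algorithmic}[1]
\FOR{$s=0,\dots,S-1$}
\STATE $z_{s+1}\leftarrow\mathrm{SEG}(F_s,z_s,\mu_s,T_s)$, with $\mu_s=2^s\mu_0$ and $F_s$ given by \eqref{eq:Fs}
\ENDFOR
\RETURN $z_S$
\end{algorithmic}
\end{algorithm}

The outer loop is analyzed by the following deterministic statement.

\begin{lem}[telescoping lemma]\label{lem:tel}
Let Assumption~\ref{asm:op} hold and let $\mu_S\ge 2L$. Suppose that points $z_0,\dots,z_S$ and real numbers $e_0,\dots,e_{S-1}$ satisfy
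\begin{align}\label{eq:gap}
2\mu_s\ip{F_s(u)}{z_{s+1}-u}+2\mu_s^2\|z_{s+1}-u\|^2\le\frac{\mu_s^2}{2}\|z_s-u\|^2+e_s
\end{align}
for all $0\le s<S$ and all $u\in\R^d$. Then
\[
\|F(z_S)\|^2\le 6\mu_0^2\|z_0-z^*\|^2+3\sum_{s=0}^{S-1}e_s.
\]
\end{lem}

The reason is that the inner product in \eqref{eq:gap} is, up to sign, the cross term in the expansion of $\|F_{s+1}(u)\|^2$. The two quadratic terms telescope because $2\mu_s^2=\mu_{s+1}^2/2$.

\paragraph{Connection to Related Work}
\begin{itemize}
\item The anchors with doubling weights are due to \citet{allen2018} for minimization and to \citet{chen2024} for minimax problems. The first anchor is the regularization device of \citet{nesterov2012}.

\item The analyses of \citet{chen2024}, \citet{ji2026} and \citet{leekim2026} are the closest to ours. They introduce the zero $z_s^*$ of each regularized operator, control how it moves by a non-expansiveness property, and prove that the iterates track it. They then bound the gradient by a weighted sum of the tracking errors. In \citet{chen2024}, this takes four lemmas besides the SEG estimate (Lemmas 3.1, 3.2, 4.2 and A.1) and an induction on the accuracy of the stages. Lemma~\ref{lem:tel} replaces all of these steps.

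\item Tracking errors add as norms, which gives a term $\sum_s\sigma/\sqrt{T_s}$ in the gradient norm. The errors in Lemma~\ref{lem:tel} add as squares, which gives $(\sum_s\sigma^2/T_s)^{1/2}$. This saves one logarithm. \citet{yoonloizou2026} obtain the same saving from their samplewise assumptions. \citet[Table 75]{tyurin2026} list a further result for the present oracle model, based on growing batches. We have seen only an excerpt of that entry, without its rate or proof, and we claim no priority for the exponent two.

\item Our proof tests every stage against one point chosen at the end of the run. This was suggested by the analysis of dual-anchor methods \citep{yoon2024}, which compares each iterate with the last one.
\end{itemize}

\section{Complexity Analysis for Avg-RAIN}\label{sec:complexity}

It remains to supply \eqref{eq:gap}. Algorithm~\ref{alg:SEG} is the extragradient method of \citet{korpelevich1976}, with stochastic evaluations and an averaged output.

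\begin{algorithm}[ht]
\caption{SEG$(G,z,\mu,T)$}\label{alg:SEG}
\begin{algorithmic}[1]
\STATE $v_0\leftarrow z$, \quad $\eta\leftarrow 4/(\mu T)$
\FOR{$t=0,\dots,T-1$}
\STATE $w_t\leftarrow v_t-\eta\,G(v_t;\xi_t)$
\STATE $v_{t+1}\leftarrow v_t-\eta\,G(w_t;\xi_t')$
\ENDFOR
\RETURN $\bar w=\frac1T\sum_{t=0}^{T-1}w_t$
\end{algorithmic}
\end{algorithm}

The next lemma is the Euclidean case of the classical mirror-prox estimate \citep{nemirovski2004,juditsky2011}, with the strong monotonicity term retained.

\begin{lem}[SEG]\label{lem:SEG}
Let $G$ be $\mu$-strongly monotone and $M$-Lipschitz with $\mu>0$, and let it have an oracle as in Assumption~\ref{asm:sfo}. Let $\bar w=\mathrm{SEG}(G,z,\mu,T)$ with $T\ge 6M/\mu$. Then there is a random variable $e$ with $\E e\le 20\sigma^2/T$ such that, on every sample path and for all $u\in\R^d$,
\[
2\mu\ip{G(u)}{\bar w-u}+2\mu^2\|\bar w-u\|^2\le\frac{\mu^2}{2}\|z-u\|^2+e.
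\]
\end{lem}

Because $e$ does not depend on $u$, the test point may depend on all the samples, including those of later stages. The two lemmas now give the main result. We may assume $\epsilon\le LD$, since otherwise $\E\|F(z_0)\|^2\le L^2D^2\le\epsilon^2$ already.

\begin{thm}[Avg-RAIN, CC]\label{thm:CC}
Let Assumptions~\ref{asm:op}--\ref{asm:init} hold and let $0<\epsilon\le LD$. Run Algorithm~\ref{alg:RAIN} with
\[
\mu_0=\frac{\epsilon}{4D},\qquad
S=\left\lceil\log_2\frac{2L}{\mu_0}\right\rceil,\qquad
T_s=\left\lceil\frac{18L}{\mu_s}+\frac{96S\sigma^2}{\epsilon^2}\right\rceil.
\]
Then $\E\|F(z_S)\|^2\le\epsilon^2$, and the number of SFO calls is at most
\[
\frac{304LD}{\epsilon}+\frac{192\sigma^2}{\epsilon^2}\left\lceil\log_2\frac{8LD}{\epsilon}\right\rceil^2.
\]
\end{thm}

Under strong monotonicity, a small gradient implies a small distance to $z^*$, so the standard restart argument applies.

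\begin{thm}[Avg-RAIN, SCSC]\label{thm:SCSC}
Let Assumptions~\ref{asm:op}--\ref{asm:init} hold, let $F$ be $\lambda$-strongly monotone with $\lambda>0$, and let $\epsilon>0$. Put $\kappa=L/\lambda$ and $K=\max\{1,\lceil\log_2(\lambda D/\epsilon)\rceil\}$. Then $K$ successive runs of Algorithm~\ref{alg:RAIN} produce a point $\hat z$ with $\E\|F(\hat z)\|^2\le\epsilon^2$, and the number of SFO calls is at most
\[
608\,\kappa K+\frac{256\sigma^2}{\epsilon^2}\lceil\log_2(16\kappa)\rceil^2.
\]
\end{thm}

\begin{rmk}
By Jensen's inequality, both outputs have expected gradient norm at most $\epsilon$. Hence Theorems~\ref{thm:CC} and~\ref{thm:SCSC} imply the CC and SCSC complexity bounds of \citet{chen2024} shown in Table~\ref{tab:result}, with no additional assumption.
\end{rmk}

\section{Conclusion}

The near-optimal complexity of finding stationary points in stochastic convex-concave minimax optimization follows from the classical extragradient inequality and one telescoping sum. In the CC case, the resulting deterministic term is optimal, and the stochastic term is within one logarithmic factor of the lower bound of \citet{foster2019}. Our argument does not decide whether that factor is necessary.

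\appendix

\section{The Proof in Section~\ref{sec:RAIN}}

\subsection{The Proof of Lemma~\ref{lem:tel}}

\begin{proof}
Define
\[
\Phi_s(u)=\frac{\mu_s^2}{2}\|z_s-u\|^2-\|F_s(u)\|^2.
\]
Squaring $F_{s+1}(u)=F_s(u)-\mu_s(z_{s+1}-u)$ gives
$\|F_{s+1}(u)\|^2\ge\|F_s(u)\|^2-2\mu_s\ip{F_s(u)}{z_{s+1}-u}$.
Together with $\mu_{s+1}=2\mu_s$ and \eqref{eq:gap}, this shows that for every $u$,
\begin{align}\label{eq:step}
\Phi_{s+1}(u)\le 2\mu_s^2\|z_{s+1}-u\|^2+2\mu_s\ip{F_s(u)}{z_{s+1}-u}-\|F_s(u)\|^2\le\Phi_s(u)+e_s.
\end{align}

At $s=0$, expand $\|F_0(u)\|^2$ and use $\ip{F(u)}{u-z^*}\ge0$ and Young's inequality:
\begin{align}\label{eq:start}
\begin{split}
\Phi_0(u)&=2\mu_0\ip{F(u)}{z_0-u}-\|F(u)\|^2-\frac{\mu_0^2}{2}\|z_0-u\|^2\\
&\le 2\mu_0\ip{F(u)}{z_0-z^*}-\|F(u)\|^2
\le 2\mu_0^2\|z_0-z^*\|^2-\frac12\|F(u)\|^2.
\end{split}
\end{align}

At $s=S$, choose $u=z_S-F_S(z_S)/\mu_S$. Then \eqref{eq:affine} gives $F_S(u)=F(u)-F(z_S)$. Since $\mu_S\ge2L$ and $F$ is $L$-Lipschitz,
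\begin{align}\label{eq:end}
\Phi_S(u)\ge 2L^2\|z_S-u\|^2-\|F(z_S)-F(u)\|^2\ge\|F(z_S)-F(u)\|^2.
\end{align}

For this $u$, Young's inequality and \eqref{eq:step}--\eqref{eq:end} yield
\[
\frac13\|F(z_S)\|^2\le\|F(z_S)-F(u)\|^2+\frac12\|F(u)\|^2
\le 2\mu_0^2\|z_0-z^*\|^2+\sum_{s=0}^{S-1}e_s.\qedhere
\]
\end{proof}

\section{The Proofs in Section~\ref{sec:complexity}}

\subsection{The Proof of Lemma~\ref{lem:SEG}}

\begin{proof}
Write $\zeta_t=G(v_t;\xi_t)-G(v_t)$ and $\delta_t=G(w_t;\xi_t')-G(w_t)$ for the oracle errors. Since $\eta M\le 2/3$,
\[
\|v_{t+1}-w_t\|^2=\eta^2\|G(w_t)-G(v_t)+\delta_t-\zeta_t\|^2
\le\|v_t-w_t\|^2+2\eta^2\|\delta_t-\zeta_t\|^2.
\]
Using $\eta(G(w_t)+\delta_t)=v_t-v_{t+1}$, we get for every $u$
\begin{align*}
2\eta\ip{G(w_t)+\delta_t}{w_t-u}
&=\|v_t-u\|^2-\|v_{t+1}-u\|^2+\|v_{t+1}-w_t\|^2-\|v_t-w_t\|^2\\
&\le\|v_t-u\|^2-\|v_{t+1}-u\|^2+2\eta^2\|\delta_t-\zeta_t\|^2.
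\end{align*}
Sum over $t=0,\dots,T-1$ and move the noise to the right side. There, split $u-w_t=(u-z)+(z-w_t)$ and use
$2\eta\ip{\sum_t\delta_t}{u-z}\le\|z-u\|^2+\eta^2\|\sum_t\delta_t\|^2$. This gives
\begin{align}\label{eq:sum}
2\eta\sum_t\ip{G(w_t)}{w_t-u}\le2\|z-u\|^2+R,
\end{align}
where
\[
R=\eta^2\Big\|\sum_t\delta_t\Big\|^2+2\eta\sum_t\ip{\delta_t}{z-w_t}+2\eta^2\sum_t\|\delta_t-\zeta_t\|^2
\]
does not involve $u$. Given everything drawn before it, each oracle error has mean zero and second moment at most $\sigma^2$. Moreover, $w_t$ and $\zeta_t$ are determined before $\delta_t$. Therefore
\[
\E R\le\eta^2T\sigma^2+0+4\eta^2T\sigma^2=\frac{80\sigma^2}{\mu^2T}.
\]

Strong monotonicity gives $\ip{G(w_t)}{w_t-u}\ge\ip{G(u)}{w_t-u}+\mu\|w_t-u\|^2$, and the right side is convex in $w_t$. By Jensen's inequality and $2\eta T=8/\mu$, inequality \eqref{eq:sum} implies
\[
\frac8\mu\Big(\ip{G(u)}{\bar w-u}+\mu\|\bar w-u\|^2\Big)\le2\|z-u\|^2+R.
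\]
Multiply by $\mu^2/4$ and set $e=\mu^2R/4$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:CC}}

\begin{proof}
The choice of $S$ gives $\mu_{S-1}<2L\le\mu_S$. So for $s<S$, the operator $F_s$ is $\mu_s$-strongly monotone and $3L$-Lipschitz, and $T_s\ge6\cdot3L/\mu_s$. Apply Lemma~\ref{lem:SEG} to stage $s$, conditionally on the past. It shows that \eqref{eq:gap} holds on every sample path, with $\E e_s\le20\sigma^2/T_s\le 20\epsilon^2/(96S)$. Applying Lemma~\ref{lem:tel} on each path and taking expectations,
\[
\E\|F(z_S)\|^2\le6\mu_0^2D^2+3\sum_{s=0}^{S-1}\E e_s\le\frac38\epsilon^2+\frac58\epsilon^2=\epsilon^2.
\]
Since $\sum_s1/\mu_s\le2/\mu_0$ and $S\le2^{S-1}<2L/\mu_0$, the number of calls is
\[
2\sum_{s=0}^{S-1}T_s\le\frac{72L}{\mu_0}+2S+\frac{192S^2\sigma^2}{\epsilon^2}
\le\frac{304LD}{\epsilon}+\frac{192S^2\sigma^2}{\epsilon^2}.\qedhere
\]
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:SCSC}}

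\begin{proof}
Let $\epsilon_k=2^{K-k}\epsilon$ and $D_k=\epsilon_k/\lambda$, so that $D_0\ge D$. Set $p_0=z_0$. For $k=1,\dots,K$, let $p_k$ be the output in Theorem~\ref{thm:CC} with initial point $p_{k-1}$, distance bound $D_{k-1}$ and accuracy $\epsilon_k$. These parameters satisfy $LD_{k-1}/\epsilon_k=2\kappa\ge1$.

Strong monotonicity gives $\lambda\|p-z^*\|\le\|F(p)\|$ for all $p$. Hence the guarantee $\E\|F(p_k)\|^2\le\epsilon_k^2$ of run $k$ supplies the hypothesis $\E\|p_k-z^*\|^2\le D_k^2$ of the next run. By induction, $\hat z=p_K$ satisfies $\E\|F(\hat z)\|^2\le\epsilon^2$.

Run $k$ uses at most $608\kappa+192\sigma^2\epsilon_k^{-2}\lceil\log_2(16\kappa)\rceil^2$ calls. Summing over $k$ with $\sum_{k=1}^K\epsilon_k^{-2}\le\frac43\epsilon^{-2}$ gives the stated bound.
\end{proof}

\end{document}
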